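# The Price of Anonymity for Competing Bandits in Many-to-One Matching Markets

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Many algorithms for competing bandits rely on an index for each agent, but fully decentralized agents start without one. We ask what an index is worth in a many-to-one market with $M$ agents and $K\ge2$ arms. Agents share a clock, know $M$ and the capacities, may stay idle, and see only their own acceptances and rewards. The answer depends on the number $f$ of *favorite agents*, whom no arm ever rejects.

If $f\le1$, removing the indices from any algorithm costs additive regret $O(M+KS_{\min})$, where $S_{\min}$ is the smallest capacity. If $2\le f<M$, there is a class of instances with known gap $\Delta$ whose optimal regret, for large horizon $T$, is $\Theta(\log T/\Delta)$ with indices and $\Theta(\log T/\Delta^{3/2})$ without them. If also all capacities are below $M$ and $M\le K(f-1)$, there is such a class with the second rate equal to $\Theta(\log T/\Delta^2)$. Finally, agents can obtain distinct indices in $\{1,\dots,M\}$ with certainty in bounded time exactly when $f=1$, or $f=0$ and the outer closed circle of the influence graph is not made of equal-sized blocks of clones.

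## KEYWORDS

Bandits; Matching; Anonymity; Symmetry Breaking

## 1 INTRODUCTION

Workers on a labor platform learn which employers suit them by trying jobs, and one worker's trial may take another worker's position. Liu et al. [7] model this as a bandit problem on top of a stable matching market [3]. Exploration is easier to organize when workers have distinct indices, since they can take turns. In one-to-one markets, indices are cheap: agents queue at one arm and use their ranks [4, 8]. An arm with several positions accepts several agents at once, so this fails in many-to-one markets. Kong and Li [5] let agents share indices, assuming observed winners and $M\le KS_{\min}$.

Zhang and Fang [11] argue that fully decentralized agents should have no predetermined index. They obtain regret $O(\max\{K,M\}\log T/\Delta^2)$ under this restriction, without observation of winners, by analyzing districts, favorite agents and the influence graph. Their result leaves two questions open.

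- **Can indices be recovered?** Arm preferences distinguish the agents, but capacities hide part of those preferences.
- **Does their absence cost regret?** A bound of order $\log T/\Delta^2$ does not tell us whether agents with indices could do better in the same market.

**Contribution.** Theorem 1 answers the first question for every market. Theorem 2 answers the second: anonymity costs at most an additive constant on every class of instances if and only if $f\le1$ or $f=M$. In all other markets it can cost an unbounded factor, even when agents share random coins. To our knowledge, this is the first separation between anonymous and indexed agents in matching bandits. It cannot occur in one-to-one markets, since $f\le S_{\min}$.

Several ideas come from earlier work. Sankararaman et al. [8] derive $\Omega(\log T/\Delta^2)$ regret from the harm that one agent's exploration does to another. Xu et al. [9] show how a central scheduler can redistribute this harm. In our instances, indices suffice to avoid it. Signaling through deliberate collisions appears in [2, 12]. Our impossibility proof for indexing adapts the symmetry argument for anonymous networks [1, 10]. Symmetry breaking over multiway channels is studied in [13].

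## 2 PREFERENCE STRUCTURE

**Setting.** A *market* has $M\ge2$ agents and $K\ge2$ arms. Arm $k$ has a capacity $S_k\ge1$ and a strict ranking $\succ_k$ of the agents. We number the arms so that $S_1=S_{\min}$. In each round, every agent pulls an arm or stays idle, and arm $k$ accepts the best $S_k$ agents who pull it, or all of them if there are fewer.

An *instance* specifies a reward distribution on $[0,1]$ with mean $\mu_{jk}>0$ for each agent $j$ and arm $k$. Each agent's means are distinct. An accepted agent receives an independent sample, and all others receive $0$. An agent observes only her own acceptance and reward. All agents know the round number, the arm labels, $M$ and the capacities.

An algorithm is *anonymous* if all agents run the same program, with independent private coins and possibly shared coins. It is *indexed* if they also receive distinct inputs from $[M]=\{1,\dots,M\}$, assigned by an adversary. None of our algorithms needs shared coins or the rankings. Our lower bounds allow both: the program may be designed for the market, although no agent is told which agent she is.

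**Definition 1 (Favorite agents and influence graph [11]).** *District 1 of arm $k$, written $D_k$, consists of its top $\min\{S_k,M\}$ agents. A favorite agent belongs to every $D_k$, and $f$ is the number of favorite agents. The influence graph has an edge $i\to j$ if $i\succ_k j$ and $j\notin D_k$ for some $k$.*

Call a set $U$ of agents *closed* if no edge enters it from outside. Equivalently, on each arm $k$, either $U\subseteq D_k$ or $U$ is an initial segment of $\succ_k$. The following is the form of [11, Lemma 1] that we need.

**Lemma 1.** *If $f=0$, there is a nonempty closed set $O$ contained in every nonempty closed set. It is strongly connected.*

*Proof.* Suppose $U,V$ are closed, $i\in U\setminus V$ and $j\in V\setminus U$. Choose $k$ with $i\notin D_k$. If $j\succ_k i$, then $j\to i$ enters $U$. Otherwise $j\notin D_k$, and $i\to j$ enters $V$. Both are impossible, so closed sets are nested. Let $O$ be the smallest nonempty one. The agents with a path to a given member of $O$ form a closed subset of $O$, hence all of $O$. ∎

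The set $O$ is the *outer closed circle* of [11, 12]. We now describe the symmetry that it may have.

**Definition 2 (Cloned set).** *A nonempty set $U$ is cloned if it can be partitioned into blocks of a common size $d\ge2$ so that, on every arm $k$ with $U\not\subseteq D_k$:*

1. *$U$ is an initial segment of $\succ_k$;*
2. *$D_k$ is a union of blocks;*
3. *every other block occupies consecutive ranks.*

For example, take two arms of capacity 2 with rankings $123456$ and $345612$. The circle contains all six agents and is cloned, with blocks $\{1,2\},\{3,4\},\{5,6\}$. If the second ranking becomes $345162$, the circle is the same but is no longer cloned.

**Lemma 2.** *If $f=0$ and some set $U$ is cloned, then $O$ is cloned.*

*Proof.* The set $U$ is closed, so $O\subseteq U$. It suffices to show that $O$ is a union of blocks, because it then inherits the three conditions.

Let block $B$ contain $i\in O$, and choose $k$ with $i\notin D_k$. Then $D_k\subseteq O$ and $D_k\cap B=\emptyset$. By strong connectivity, some edge leads from $B\cap O$ to an agent $j\in O\setminus B$, say through arm $k'$. On that arm, $j\notin D_{k'}$, and $B$ is either inside $D_{k'}$ or consecutive. So every member of $B$ is above $j$ and has an edge to $j$. Hence $B\subseteq O$. ∎

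## 3 ALGORITHM

An *indexing protocol* is an anonymous algorithm in which every agent outputs a number in $[M]$. It *fails* if two outputs coincide. Our protocols maintain a set $Z\subseteq D_1$, called the *token*, and have three components.

- **Labeling.** The token splits the agents into groups of size at most $|Z|$.
- **Random election.** The agents draw tokens until they can confirm a single leader.
- **Trimming.** Without coins, the agents shrink the token by carrying an asymmetry back along the influence graph.

**Theorem 1.** *Every market satisfies the following.*

*(a) If $f\le1$, a randomized protocol never fails and takes $O(M+KS_1)$ rounds in expectation. All agents stop together, and their outputs depend only on the market.*

*(b) If $f=1$, or if $f=0$ and $O$ is not cloned, a deterministic protocol succeeds in $O(KM^3\log M)$ rounds.*

*(c) If $f=0$ and $O$ is cloned, every $t$-round protocol fails with probability at least $(K+1)^{-Mt}/M$ on some instance.*

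*(d) If $f\ge2$, every protocol fails with probability at least $1/M$ on some instance, however long it runs.*

Part (d) applies to the example in Figure 1 of [11]. It does not conflict with the regret bound there, but it limits what any initialization phase can achieve.

### 3.1 Labeling

Assume $f\le1$, so that $|D_1|=S_1<M$. First, all agents pull each arm once, and each learns which sets $D_k$ contain her. Let $X_0$ be the set of all agents, and put
$$X_k=D_1\cap\dots\cap D_k,\qquad Y_k=X_{k-1}\setminus D_k .$$
The sets $Y_1,\dots,Y_K,X_K$ partition the agents. Put $L_1=M$ and $L_k=S_1$ for $k\ge2$, so that $|X_{k-1}|\le L_k$.

For $j\in Y_k$, let $\iota(j)$ be her rank on arm $k$ among $X_{k-1}$. This maps $Y_k$ onto $\{|X_k|+1,\dots,|X_{k-1}|\}$. Give the favorite agent, if there is one, $\iota=1$. Then $\iota$ is a bijection onto $[M]$, and it maps $D_1$ onto $[S_1]$.

Let $P\subseteq D_k$, and let $A$ be disjoint from $D_k$. We say that *$A$ competes for the seats of $P$* when exactly $(D_k\setminus P)\cup A$ pulls arm $k$. The *winners* are the accepted members of $A$, namely its best $\min\{|P|,|A|\}$ members.

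**Procedure Label$(Z,u)$.** The favorite agent, if any, takes label 1. Put $Z_1=Z$. For each $k\ge2$, let $D_k\setminus D_1$ compete for the seats of $Z$ on arm 1, and call the winners $Z_k$. Then, for $k=K,\dots,1$, do the following on arm $k$.

1. $Y_k$ competes for the seats of $Z_k$. Call the winners $H$.
2. For each $t\in[L_k]$, spend $u$ rounds as follows. The members of $H$ who have not yet won for this $t$ compete for the seats of the agents in $X_k$ with label $t$. At the end of this step, each $j\in H$ takes label $c_j+1$, where $c_j$ is the number of values of $t$ for which she won.
3. For $t=1,\dots,L_k$, the unlabeled members of $Y_k$ and the agents $j\in H$ with $t\le c_j+1$ compete for the seats of $Z_k$. Unlabeled winners take label $t$.

The procedure takes $O(u(M+KS_1))$ rounds.

**Lemma 3.** *If $Z=\emptyset$, no non-favorite agent is labeled. If $Z\ne\emptyset$, every agent $j$ receives a label of at most $\iota(j)$. If $1\le|Z|\le u$, each label is held by at most $|Z|$ agents. In particular, $|Z|=1$ gives the labels $\iota$.*

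*Proof.* An empty token opens no seat in steps 1 and 3, which proves the first claim. Let $Z\neq\emptyset$. Since $D_1$ is a smallest district,
$$D_k\ne D_1\quad\Longrightarrow\quad 1\le|Z_k|\le|Z|. \tag{1}$$
Hence $Z_k$ and $H$ are nonempty whenever $Y_k$ is.

For $j\in H$, we have $c_j\le|X_k|$, so her label is at most $\iota(j)$. From round $|X_k|+2$ of step 3 onward, $H$ no longer competes, and the best unlabeled agent wins each round. An agent outside $H$ with rank $r$ in $Y_k$ is therefore labeled by round $|X_k|+r$, which is her value of $\iota$.

Now let $|Z|\le u$. Suppose inductively that the labels in $X_k$ are exactly $1,\dots,c$, each held by at most $|Z|$ agents. Since $|H|\le u$, every member of $H$ wins in step 2 exactly for $t\le c$, and takes label $c+1$. If $H\ne Y_k$, then $|H|=|Z_k|$, so $H$ fills all the open seats in the first $c+1$ rounds of step 3. The rest of $Y_k$ takes labels $c+2,c+3,\dots$ in groups of at most $|Z_k|$. This completes the induction. Finally, distinct positive labels bounded by $\iota$ must equal $\iota$. ∎

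Both protocols begin with Label$(X_K,1)$. If $f=1$, this gives the labels $\iota$, and everyone stops. If $f=0$, nobody is labeled, and everyone continues. So assume $f=0$ in the next two subsections.

### 3.2 Random Election

*Proof of Theorem 1(a).* We first show how all agents can learn whether a set $P\subseteq D_1$ is empty. Initially nobody is *informed*. For $M$ rounds, the uninformed members of $Y_1$ compete for the seats of $P$ on arm 1. Then, for each $k\ge2$ and for $S_1$ rounds, the uninformed members of $Y_k$ compete on arm $k$ for the seats of the informed members of $D_k\setminus D_1$. Winners become informed.

If $P$ is empty, nobody wins. Otherwise all of $Y_1$ is informed. Then so is every other $Y_k$, because $Y_k\ne\emptyset$ implies that $D_k\setminus D_1$ is a nonempty subset of $Y_1$. Since $f=0$, this covers all agents.

In one *attempt*, each member of $D_1$ joins $Z$ independently with probability $1/S_1$. The agents run Label$(Z,1)$ and test whether
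$$P=\{j\in D_1: j\text{ has label }S_1\}$$
is empty. By Lemma 3, $P\subseteq\{\iota^{-1}(S_1)\}$. If $P$ is nonempty, they run Label$(P,1)$ and output $\iota$. Otherwise they try again.

An attempt takes $O(M+KS_1)$ rounds. It succeeds whenever $|Z|=1$, which has probability $(1-1/S_1)^{S_1-1}\ge1/e$. ∎

The running time has a geometric tail. So in case (c), the best failure probability in $t$ rounds is $e^{-\Theta(t)}$ for a fixed market.

### 3.3 Trimming

The deterministic protocol must shrink sets without emptying them, although their members cannot see one another's outcomes. Two rounds suffice.

**Procedure Trim$(B,A,k)$**, for $B\subseteq A$. In the first round, $A$ pulls arm $k$. Let $W$ be the accepted set. In the second round, $(W\setminus B)\cup(B\setminus W)$ pulls arm $k$. The members of $B$ accepted in the second round leave $B$.

We say that the test *cuts* $B$ if $W$ contains some but not all of $B$.

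**Lemma 4.** *If the test cuts $B$, then $B$ shrinks and stays nonempty. Otherwise $B$ is unchanged.*

*Proof.* If $B\subseteq W$, no member of $B$ pulls again. If $B$ is nonempty and disjoint from $W$, then $W$ fills the arm in both rounds. Otherwise $|W\setminus B|<S_k$, so some member of $B\setminus W$ is accepted and leaves, while $B\cap W$ stays. ∎

Start with $Z=D_1$, and run the following stage for $d=S_1,S_1-1,\dots,2$.

1. Run Label$(Z,d)$. Form the *blocks* $C_0=Z$ and $C_i=\{j\notin Z: j\text{ has label }i\}$ for $i\in[M]$. Set $R_i\leftarrow C_i$ for all $i$.
2. Make $\lfloor M/d\rfloor+1$ *passes*. Let $\mathcal F_k$ be the list consisting of $\emptyset$, $Z_k$, all $C_\ell$ and all $R_\ell$, the last taken at their current values. A pass runs
$$\text{Trim}\big(R_i,\ (D_k\setminus P)\cup Q\cup R_i,\ k\big)$$
for every $k$, every $i$, and every pair $(P,Q)$ in $\mathcal F_k\times\{\emptyset\}$ or in $\{C_0,Z_k\}\times\mathcal F_k$.
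3. Set $Z\leftarrow R_0$.

Each agent knows which of these sets contain her, so she can follow the schedule. By Lemma 4, the token stays nonempty and never grows.

**Lemma 5.** *If $|Z|=d$ both before and after stage $d$, then $O$ is cloned.*

*Proof.* By Lemma 3, the blocks partition the agents and have size at most $d$. Call $C_i$ *full* while $|R_i|=d$, in which case $R_i=C_i$. Initially at most $\lfloor M/d\rfloor$ blocks are full, so in some pass no full block is trimmed. Fix this pass, and let $U$ be the union of the full blocks. It contains $C_0$. We show that $U$ is cloned, and Lemma 2 then applies.

Fix an arm $k$ with $U\not\subseteq D_k$. The test $(\emptyset,\emptyset)$ would cut a full block that meets both $D_k$ and its complement. So every full block is inside $D_k$ or disjoint from it. Let $B$ be any full block disjoint from $D_k$.

The test $(P,\emptyset)$ cuts $B$ whenever $1\le|P\cap D_k|<d$. Taking $P=C_\ell$ shows that every block meeting $D_k$ lies inside $D_k$. Taking $P=R_\ell$ then shows that such a block is full. Thus $D_k$ is a union of full blocks.

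Moreover, one of $C_0$ and $Z_k$ is a subset $P^*$ of $D_k$ of size exactly $d$. If $D_k=D_1$, take $C_0$. Otherwise take $Z_k$, using (1) and the test $(Z_k,\emptyset)$.

Now let $C_\ell\ne B$ be a block outside $D_k$ with a member above some member of $B$. In the test $(P^*,C_\ell)$, the $d$ open seats go to the best $d$ members of $C_\ell\cup B$. The lowest member of $B$ is rejected. Since $B$ is not cut, all of $B$ is rejected, so $C_\ell$ lies entirely above $B$.

The test $(P^*,R_\ell)$ therefore accepts exactly $d-|R_\ell|$ members of $B$. Since $R_\ell$ is nonempty and $B$ is not cut, $|R_\ell|=d$.

We have shown that every agent outside $B$ who is above some member of $B$ belongs to a full block lying entirely above $B$. Hence $B$ is consecutive and $U$ is an initial segment of $\succ_k$. ∎

*Proof of Theorem 1(b).* Suppose $O$ is not cloned. By Lemma 5 and induction, $1\le|Z|\le d-1$ after stage $d$. So the final token is a single agent, and Label$(Z,1)$ gives $\iota$. A pass takes $O(KM^2)$ rounds, so stage $d$ takes $O(KM^3/d)$ rounds. Summing over $d$ gives the bound. ∎

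### 3.4 Impossibility

*Proof of Theorem 1(c) and (d).* Give all agents the same deterministic rewards, and condition on the shared coins. Given the history of play, the private coins remain independent, and agents with equal personal histories have equal distributions over their next action.

For (c), suppose the members of each block of $O$ have had equal histories so far. There are $K+1$ actions, so a block acts in unison with probability at least $(K+1)^{-(d-1)}$. All blocks do so with probability at least $(K+1)^{-M}$.

In that event their histories stay equal. A block that pulls $k$ and lies inside $D_k$ is accepted. For any other block that pulls $k$, the pullers above it form whole blocks of $O$. Their number is a multiple of $d$, as is $S_k$, so the block is accepted or rejected as a whole.

Thus the histories are still equal after $t$ rounds with probability at least $(K+1)^{-Mt}$. Two members of a block then produce independent, identically distributed outputs in $[M]$, which coincide with probability at least $1/M$.

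For (d), two favorite agents are never rejected. Their outputs are therefore independent and identically distributed, and the same bound of $1/M$ applies. ∎

## 4 REGRET

Let $m^*$ be the agent-optimal stable matching. The regret $Reg^*(T,j)$ is $T\mu_{j,m^*(j)}$ minus the expected total reward of agent $j$ in $T$ rounds. The benchmark is $0$ if $j$ is unmatched in $m^*$.

For a market and a class $\mathcal E$ of instances, define
$$R^{\rm an}(T,\mathcal E)=\inf_{\text{anonymous algorithms}}\ \sup_{\mathcal E}\ \max_j Reg^*(T,j).$$
Define $R^{\rm id}(T,\mathcal E)$ in the same way for indexed algorithms, with the supremum also taken over index assignments. Clearly $R^{\rm id}\le R^{\rm an}$.

The separating instances have a few favorite agents who are nearly indifferent between the arms, and other agents who depend on a seat at one arm.

**Definition 3 (Crowded instance).** *Let $F$ be a set of favorite agents, $h$ an arm with $S_h<M$, and $0<\Delta\le1/(8K)$. An instance is $(F,h)$-crowded if each agent's means differ pairwise by at least $\Delta$ and the following hold.*

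- *Agents in $F$ have Bernoulli rewards with means in $[\frac12-K\Delta,\frac12+K\Delta]$.*
- *All other agents have deterministic rewards in $(0,1)$.*
- *Agents outside $F$ among the top $S_h+1$ of arm $h$ have $h$ as their best arm. We call them regulars.*
- *All remaining agents have means of at most $K\Delta$.*

**Theorem 2.** *Every market satisfies the following. In (b) and (c), assume $0<\Delta\le1/(8K)$ and $T\ge(8/\Delta)^8$. The constants there depend only on $M$ and $K$.*

*(a) If $f\le1$, then $R^{\rm an}(T,\mathcal E)\le R^{\rm id}(T,\mathcal E)+O(M+KS_1)$ for all $T$ and $\mathcal E$. If $f=M$, then $R^{\rm an}=R^{\rm id}$.*

*(b) Suppose $2\le f<M$. Fix a set $F$ of two favorite agents and an arm $b$ with $S_b<M$. Let $\mathcal E_1$ be the class of $(F,b)$-crowded instances. Then*
$$R^{\rm id}(T,\mathcal E_1)=\Theta\Big(\frac{\log T}{\Delta}\Big),\qquad R^{\rm an}(T,\mathcal E_1)=\Theta\Big(\frac{\log T}{\Delta^{3/2}}\Big).$$

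*(c) Suppose $S_k<M$ for all $k$, and $M\le K(f-1)$. Let $F$ be the set of all favorite agents. Let $\mathcal E_2$ be the class of instances that are $(F,h)$-crowded for some $h$. Then*
$$R^{\rm id}(T,\mathcal E_2)=\Theta\Big(\frac{\log T}{\Delta}\Big),\qquad R^{\rm an}(T,\mathcal E_2)=\Theta\Big(\frac{\log T}{\Delta^{2}}\Big).$$

Part (c) already applies to four agents and two arms of capacity 3 that rank the same agent last. There, one bit, the parity of the index, removes a factor $1/\Delta$ from the regret.

*Proof of (a).* For $f\le1$, run the protocol of Theorem 1(a), and let $\tau$ be its duration, capped at $T$. Then run the indexed algorithm afresh with indices $\iota$. This run is independent of $\tau$, and the regret of any round lies in $[-1,1]$. Adding $\tau$ rounds at the start and dropping $\tau$ rounds at the end thus adds at most $2\mathbb E\tau$.

For $f=M$, nobody is ever rejected, so the agents do not interact. Let everyone run the indexed program with index 1. Each agent then has the regret she would have under an assignment that gives her index 1. ∎

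### 4.1 Upper Bounds

First, spend $M$ rounds on each arm, with every agent pulling it until she is accepted once. Agents in $F$ recognize themselves by their rewards in $\{0,1\}$, and all others learn their means. Put $n=\lceil4/\Delta^2\rceil$. Epoch $r=1,2,\dots$ has two phases.

- **Exploration.** Agents outside $F$ pull their best arms. Each agent in $F$ follows a schedule, given below, that pulls every arm at least $n$ times. She keeps the first $n$ samples of each arm.
- **Matching.** This phase lasts $KM+2^r$ rounds. Each agent in $F$ pulls her empirically best arm. Every other agent pulls her best arm that has not rejected her in this phase, and idles if there is none.

By Hoeffding's inequality, some agent in $F$ chooses wrongly with probability at most $KMe^{-rn\Delta^2/2}\le KMe^{-2r}$. Otherwise the matching phase is agent-proposing deferred acceptance, which reaches $m^*$ after at most $KM$ rounds with rejections [3]. So this phase costs each agent at most $2KM$ in expectation.

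Suppose an exploration phase costs each agent at most $\rho$ in expectation, counting only rounds of positive regret. Then
$$Reg^*(T,j)\le KM+(\rho+2KM)(1+\log_2T). \tag{2}$$

An exploration round costs an agent who is not a regular at most $2K\Delta$. A regular is accepted by her best arm $h$ unless all of $F$ pulls $h$. Hence we may take
$$\rho=2K\Delta\cdot(\text{phase length})+\mathbb E[\text{number of rounds in which all of }F\text{ pulls }h].$$

*Schedule for $\mathcal E_1$.* Use $N\ge2$ windows of $Kn$ rounds each. Each agent in $F$ pulls $b$ throughout one window, and cycles through the other arms in the remaining windows.

With indices, take $N=M$ and let each agent use the window named by her index. The two agents never meet at $b$, so $\rho=O(n\Delta)=O(1/\Delta)$.

Without indices, let each agent choose her window uniformly at random. Then $\rho\le2K^2Nn\Delta+Kn/N$. Taking $N=\lceil\Delta^{-1/2}\rceil$ gives $\rho=O(\Delta^{-3/2})$.

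*Schedule for $\mathcal E_2$.* Use $K$ windows of $n$ rounds each. In window $w$, the agent in $F$ with index $i$ pulls arm $i+w$ modulo $K$. At most $\lceil M/K\rceil\le f-1$ indices share an arm, so $\rho=O(1/\Delta)$. Without indices, everyone uses $i=1$, and $\rho=O(\Delta^{-2})$.

Substituting into (2) proves all four upper bounds.

### 4.2 Lower Bounds

Fix two arms $a\ne b$, where $b$ is the given arm in part (b). Each agent in $F$ will have one of two types.

- Type $-$ has mean $\frac12$ on $a$, mean $\frac12-\Delta$ on $b$, and means $\frac12-2\Delta,\dots,\frac12-(K-1)\Delta$ on the other arms.
- Type $+$ is the same, except that her mean on $b$ is $\frac12+\Delta$.

Regulars get $\frac34$ on $h$ and $\Delta,\dots,(K-1)\Delta$ elsewhere. All remaining agents get $\Delta,\dots,K\Delta$. These instances are crowded.

Consider an algorithm whose regret is at most $R$ for every agent and every instance in the class. Fix an index assignment if it is indexed. We may assume $R\le\sqrt T$, because our assumption on $T$ gives $\sqrt T\ge16\ln T/\Delta^2$.

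A favorite agent is never rejected, and her stable arm is her best arm. Given the shared coins, her behavior depends only on her own type, rewards, private coins and index, if any. Different favorite agents therefore act independently. Fix an agent in $F$, and let $p_t$ be the conditional probability, given the shared coins, that she pulls $b$ in round $t$ when her type is $-$.

**Lemma 6.** $\ \mathbb E\sum_{t\le T}p_t\ge\ln T/(64\Delta^2)$.

*Proof.* Let $E$ be the event that she pulls $b$ more than $T/2$ times. Type $-$ loses at least $\Delta T/2$ on $E$, and type $+$ loses at least as much on $E^c$. The Bretagnolle–Huber inequality states that $\mathbb P(E)+\mathbb Q(E^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P,\mathbb Q)}$ [6, Theorem 14.2].

The two types differ only on $b$, where one sample has divergence $2\Delta\ln\frac{1+2\Delta}{1-2\Delta}\le16\Delta^2$. By the chain rule for divergence [6, Lemma 15.1],
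$$2R\ge\frac{\Delta T}{4}\exp\Big(-16\Delta^2\,\mathbb E\sum_tp_t\Big).$$
The claim follows from $\Delta T/(8R)\ge\Delta\sqrt T/8\ge T^{1/4}$. ∎

Each pull of $b$ costs type $-$ exactly $\Delta$. This proves both lower bounds for indexed algorithms. For anonymous algorithms we also count the harm to the regulars.

**Lemma 7.** *In one of the instances above, suppose that some agent in $F$ has a best arm other than $h$. Then the expected number of rounds in which all of $F$ pulls $h$ is at most $2MR$.*

*Proof.* That agent belongs to $D_h$ but is not matched to $h$ in $m^*$. So $h$ is not filled by agents ranked above any given regular. By stability, every regular is matched to $h$, her best arm, and never has negative regret.

When all of $F$ pulls $h$, they are all accepted. One of the top $S_h+1$ agents is not matched to $h$, and she must be a regular. She loses at least $\frac34-K\Delta\ge\frac12$. Summing over the regulars proves the claim. ∎

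For an anonymous algorithm, all agents in $F$ of type $-$ have the same $p_t$. Likewise, given the shared coins, every agent of type $+$ pulls arm $k$ with the same probability $q_{t,k}$, and idles with the same probability $z_t$.

*Anonymous lower bound in (b).* Write $q_t=q_{t,b}$. Apply Lemma 7 to the type pairs $(-,-)$ and $(-,+)$. Also, type $+$ loses at least $\Delta$ whenever she does not pull $b$. This gives
$$\mathbb E\sum_tp_t^2\le2MR,\qquad \mathbb E\sum_tp_tq_t\le2MR,\qquad \Delta\,\mathbb E\sum_t(1-q_t)\le R.$$
For all $p,q\in[0,1]$,
$$p^2+\Delta(1-q)+pq\ \ge\ p^2+\Delta(1-q)^2+pq\ \ge\ 2\sqrt\Delta\,p(1-q)+pq\ \ge\ \sqrt\Delta\,p.$$
Hence $(4M+1)R\ge\sqrt\Delta\,\mathbb E\sum_tp_t$, and Lemma 6 gives $R=\Omega(\log T/\Delta^{3/2})$.

*Anonymous lower bound in (c).* First apply Lemma 7 with $h=b$, one agent of type $-$ and $f-1$ agents of type $+$. Then apply it with each $h\ne b$ and all of $F$ of type $+$. Also, idling costs type $+$ at least $\frac12$. This gives
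$$\mathbb E\sum_tp_tq_{t,b}^{f-1}\le2MR,\qquad \mathbb E\sum_tq_{t,h}^f\le2MR\quad(h\ne b),\qquad \mathbb E\sum_tz_t\le2R.$$
One of the $K+1$ numbers $q_{t,1},\dots,q_{t,K},z_t$ is at least $1/(K+1)$. Therefore
$$p_tq_{t,b}^{f-1}+\sum_{h\ne b}q_{t,h}^f+z_t\ \ge\ \frac{p_t}{(K+1)^f}.$$
Summing over $t$ gives $(2KM+2)R\ge(K+1)^{-f}\,\mathbb E\sum_tp_t$. By Lemma 6, $R=\Omega(\log T/\Delta^2)$. This completes the proof of Theorem 2. ∎

## 5 CONCLUSION

The number of favorite agents decides whether anonymity matters. With at most one, the agents recover indices at a cost independent of the horizon and the gaps, and the outer closed circle decides whether they need randomness. With at least two, and some other agent present, anonymity can raise the dependence of the regret on the gap from $1/\Delta$ to $1/\Delta^{3/2}$, and in some markets to $1/\Delta^2$.

Our separations concern specific classes, with known $\Delta$ and noiseless rewards outside $F$. We have not determined the largest possible separation in the markets covered by Theorem 2(b) but not by Theorem 2(c). The optimal running time of deterministic indexing also remains open.
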